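# A Complete Class Theorem for Quickest Change Detection: Exact Optimality of the Procedures between Shiryaev-Roberts and CUSUM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study detection of a change in the distribution of independent observations, and in the drift of a Brownian motion. Procedures are compared through their average false alarm period, their delay for an immediate change, and all increasing convex averages of their history-dependent delay. This comparison includes Shiryaev's stationary measure and Lorden's worst-case measure. We determine its minimal complete class at every false alarm level. The class is obtained by replacing the constant increment of the Shiryaev-Roberts statistic with a nonincreasing function of the statistic. Every procedure is dominated by such a test, and no such test is dominated by a different procedure. We also find the exact min-max test for a rare change whose hazard rate may depend on the observations within a known factor.

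## 1. INTRODUCTION

Let $\xi_1,\xi_2,\dots$ be independent observations, with density $f_\infty$ up to and including a change-time $\tau$ and density $f_0$ afterwards. We write $\mathsf P_t,\mathsf E_t$ for the case $\tau=t$, and put $\mathscr F_t=\sigma(\xi_1,\dots,\xi_t)$. The densities are known and define equivalent measures. We assume that the likelihood ratio $L_t=f_0(\xi_t)/f_\infty(\xi_t)$ has no atoms, and write $L$ for a generic copy. The Brownian model is treated in Section 2.3. A *procedure* is a stopping time $T\ge1$, possibly randomized, with $1<\mathsf E_\infty[T]<\infty$.

Two tests have classical exact optimality properties under the constraint $\mathsf E_\infty[T]\ge\gamma$. The Shiryaev-Roberts (SR) test minimizes the stationary delay of Shiryaev (1963), and CUSUM minimizes the worst-case delay of Lorden (1971). Moustakides (2008) traced the differences between such measures to what they assume about the mechanism that triggers the change. Banerjee and Moustakides (2016) sought a further exact result by taking the worst case over a restricted family of priors, for which they proposed the SR test with a head start (SR-$r$).

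This suggests asking *which tests can be exactly optimal as the assumptions vary*. We answer the question for a comparison that contains both classical measures. The optimal tests are precisely those based on a recursion $S_t=\psi(S_{t-1})L_t$ in which $\psi(0)>0$, $\psi(x)\geq x$, and $\psi$ has slope between 0 and 1.

To define the comparison, put $q_t=\mathsf P_\infty(T>t\mid\mathscr F_t)$ and $D_t=\mathsf E_t[T-t\mid\mathscr F_t,T>t]$. Explicitly,
$$
q_tD_t=\sum_{s\ge t}\mathsf E_\infty[L_{t+1}\cdots L_s\,q_s\mid\mathscr F_t].\tag{1.1}
$$
In particular $D_0=\mathsf E_0[T]$. A *cost* is a nondecreasing convex function $\varphi:\mathbb R\to\mathbb R$. For each cost let
$$
J_\varphi(T)=\frac{1}{\mathsf E_\infty[T]}\,\mathsf E_\infty\Big[\sum_{t<T}\varphi(D_t)\Big].\tag{1.2}
$$
Sums start at $t=0$ unless indicated, $\varphi(\infty)$ is understood as a limit, and $0\cdot\infty=0$.

We have $J_\varphi(T)=\int\varphi\,d\mu_T$ for a probability measure $\mu_T$, the *delay profile* of $T$. If $T$ is restarted after each false alarm, $\mu_T$ is the long-run distribution of the expected delay that a change would meet. Its mean is Shiryaev's measure $J_{\rm S}(T)$, and the right end of its support is Lorden's measure $J_{\rm L}(T)$. Conditioning also on the randomization could only increase $J_\varphi$, so our definition favors randomized competitors.

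Intermediate measures arise from partial knowledge of the prior. Suppose that $\tau<0$ with unknown probability $\pi$. Otherwise, at each $t\ge0$ the change is triggered with hazard $\lambda a_t$, where $\{a_t\}$ is an unknown adapted process with values in $[1,K]$. With $r=\pi/\{(1-\pi)\lambda\}$ and $\theta_t=\prod_{s<t}(1-\lambda a_s)$,
$$
\mathsf E[T-\tau^+\mid T>\tau]=\frac{r\mathsf E_0[T]+\mathsf E_\infty[\sum_{t<T}\theta_ta_tD_t]}{r+\mathsf E_\infty[\sum_{t<T}\theta_ta_t]}.\tag{1.3}
$$
For rare changes, $\lambda\to0$, the worst case is
$$
J_K(T)=\sup_{r\ge0,\ 1\le a_t\le K}\ \frac{r\mathsf E_0[T]+\mathsf E_\infty[\sum_{t<T}a_tD_t]}{r+\mathsf E_\infty[\sum_{t<T}a_t]}.\tag{1.4}
$$
For $K=1$ this is the measure of Banerjee and Moustakides at $\lambda=0$. The following lemma collects the elementary facts we need.

**Lemma 1.1.** *Let $T$ be a procedure.*

*(a) If $a_t\ge0$ is adapted, $S_0=r\ge0$ and $S_{t+1}=(S_t+a_t)L_{t+1}$, then*
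$$
r\mathsf E_0[T]+\mathsf E_\infty\Big[\sum_{t<T}a_tD_t\Big]=\mathsf E_\infty\Big[\sum_{t<T}(S_t+a_t)\Big].\tag{1.5}
$$

*(b) (Thinning.) Let $1<\gamma\le\mathsf E_\infty[T]$. Using an independent coin, let $T'$ equal $T$ with probability $p=(\gamma-1)/(\mathsf E_\infty[T]-1)$ and equal 1 otherwise. Then $\mathsf E_\infty[T']=\gamma$, $\mathsf E_0[T']\le\mathsf E_0[T]$, and $J_\varphi(T')\le J_\varphi(T)$ for every cost.*

*(c) The supremum of (1.3) over $r$ and $\{a_t\}$ tends to $J_K(T)$ as $\lambda\to0$. With $\varphi_{K,c}(d)=\max\{d-c,K(d-c)\}$,*
$$
J_K(T)\le c\iff \mathsf E_0[T]\le c\ \text{ and }\ J_{\varphi_{K,c}}(T)\le0.\tag{1.6}
$$

*Proof.* See the Appendix. ∎

By (1.6), $J_1(T)=\max\{\mathsf E_0[T],J_{\rm S}(T)\}$, and $J_K(T)$ increases to $J_{\rm L}(T)$ as $K\to\infty$.

### 1.1. Dominance Problem

We treat all these measures together. Say that $T'$ *dominates* $T$ if $\mathsf E_\infty[T']\ge\mathsf E_\infty[T]$ and
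$$
\mathsf E_0[T']\le\mathsf E_0[T],\qquad J_\varphi(T')\le J_\varphi(T)\quad\text{for every cost }\varphi.\tag{1.7}
$$
Then $T'$ is at least as good as $T$ simultaneously for $J_{\rm S}$, for $J_{\rm L}$ and for every $J_K$. A procedure is *admissible* if none dominates it with one of the inequalities strict. We want to find all admissible procedures and to show that every other procedure is dominated by one of them.

## 2. MAIN RESULTS

Call $a:[0,\infty)\to[0,\infty)$ an *increment* if
$$
a(0)>0,\qquad a\text{ is nonincreasing},\qquad\psi(x)=x+a(x)\text{ is nondecreasing}.
$$
Both $a$ and $\psi$ are then 1-Lipschitz. For $r\ge0$ and $A>0$, define the *nonlinear Shiryaev-Roberts* (NSR) test $(a,r,A)$ by
$$
S_0=r,\qquad S_t=\big(S_{t-1}+a(S_{t-1})\big)L_t,\qquad T=\inf\{t\ge1:S_t\ge A\}.\tag{2.1}
$$
The choice $a\equiv1$ gives SR-$r$, and $a(x)=(1-x)^+$ gives CUSUM. By rescaling the statistic, any NSR test can be written with $A=1$.

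**Theorem 2.1.**

*(i) For every procedure $T$ and every $\gamma\in(1,\mathsf E_\infty[T]]$ there is an NSR test $T_*$ such that*
$$
\mathsf E_\infty[T_*]=\gamma,\qquad\mathsf E_0[T_*]\le\mathsf E_0[T],\qquad J_\varphi(T_*)\le J_\varphi(T)\quad\text{for every cost }\varphi.
$$

*(ii) If a procedure $T$ dominates an NSR test $T_*$ with $\mathsf E_\infty[T_*]>1$, then $T=T_*$ almost surely.*

*Thus the NSR procedures are exactly the admissible procedures, and they form the minimal complete class.*

The test in (i) does not depend on $\varphi$. However much memory or randomization $T$ uses, one scalar recursion is at least as good for all the measures at once.

The proof rests on three lemmas. For an NSR test let $G(x)=\mathsf E_0[T\mid S_0=x]$, so that $D_t=G(S_t)$ on $\{T>t\}$. Conditioning on the first observation gives
$$
G(x)=g(\psi(x)),\qquad g(y)=1+\mathsf E_0\big[G(yL)\mathbb 1_{\{yL<A\}}\big],\quad y>0.\tag{2.2}
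$$
Convergence of increments means pointwise, or equivalently locally uniform, convergence.

**Lemma 2.1.**

*(a) The functions $G$ and $g$ are bounded, continuous and nonincreasing, and*
$$
1+\frac{\mathsf E_\infty[(A-\psi(r)L)^+]}{a(0)}\le\mathsf E_\infty[T]\le\frac1{\mathsf P_\infty(a(0)L\ge A)}.\tag{2.3}
$$

*(b) The quantities $g(y)$, $\mathsf E_0[T]$, $\mathsf E_\infty[T]$ and $J_\varphi(T)$ are finite and continuous in $(a,r,A)$.*

*(c) For $\gamma>1$ and $C<\infty$, the set of tests $(a,r,1)$ with $\mathsf E_\infty[T]=\gamma$ and $J_{\rm S}(T)\le C$ is compact.*

*Proof.* See the Appendix. ∎

Tests and costs are linked by the following relation. A cost $\varphi$ is *matched* to an NSR test if
$$
a(x)\in\partial\varphi\big(G(x)\big)\quad\text{for all }x\ge0,\tag{2.4}
$$
where $\partial\varphi$ is the subdifferential. In words, the increment equals the marginal cost of the test's own current delay.

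**Lemma 2.2.** *Let $\varphi$ be matched to the NSR test $T_*=(a,r,A)$, and let $\gamma=\mathsf E_\infty[T_*]>1$. Every procedure with $\mathsf E_\infty[T]\ge\gamma$ satisfies*
$$
r\mathsf E_0[T]+\gamma J_\varphi(T)\ge r\mathsf E_0[T_*]+\gamma J_\varphi(T_*),\tag{2.5}
$$
*with equality only if $T=T_*$ almost surely.*

*Proof.* The function $k(x)=\varphi(G(x))-a(x)G(x)$ is bounded. By (2.4),
$$
\varphi(d)\ge a(x)d+k(x),\quad\text{with equality at }d=G(x).\tag{2.6}
$$
Apply (2.6) at $x$ with $d=G(x')$, and at $x'$ with $d=G(x)$. This gives
$$
-G(x')\{a(x')-a(x)\}\le k(x')-k(x)\le-G(x)\{a(x')-a(x)\}.
$$
Hence $k$ is Lipschitz and $k'=-Ga'$ almost everywhere.

Put $W(x)=\int_A^xG(s)\,ds$ and $V=\min\{W,0\}$. The function $V$ is bounded and Lipschitz, and $H(y)=y+\mathsf E_\infty[V(yL)]$ satisfies
$$
H'(y)=1+\mathsf E_\infty\big[LG(yL)\mathbb 1_{\{yL<A\}}\big]=g(y).
$$
By (2.2), the Lipschitz function $H\circ\psi+k$ has derivative $G\psi'-Ga'=G=W'$ almost everywhere. So there is a constant $\ell$ with
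$$
\psi(x)+k(x)-\ell=W(x)-\mathsf E_\infty[V(\psi(x)L)],\qquad x\ge0.\tag{2.7}
$$

Assume first that $\mathsf E_\infty[T]=\gamma$. Let the statistic $S_t$ of $T_*$ run indefinitely, and let $D_t$ be the delay of $T$. Using (2.6), (1.5) and (2.7) in turn,
$$
\begin{aligned}
r\mathsf E_0[T]+\gamma\{J_\varphi(T)-\ell\}
&\ge\mathsf E_\infty\Big[\sum_{t<T}\{\psi(S_t)+k(S_t)-\ell\}\Big]\\
&=\mathsf E_\infty\Big[\sum_{t<T}\{W(S_t)-V(S_{t+1})\}\Big]\\
&=W(r)+\mathsf E_\infty\Big[\sum_{1\le t<T}W(S_t)^+-V(S_T)\Big].
\end{aligned}
$$
These steps are legitimate because $\mathsf E_\infty[T]<\infty$ and every summand is bounded below.

For $T=T_*$ the inequality is an equality and the last expectation is zero. For general $T$ that expectation is nonnegative, which proves (2.5). It vanishes only if $T$ never continues at a time $t\ge1$ with $S_t>A$ and never stops with $S_t<A$. Since $\mathsf P_\infty(S_t=A)=0$ for $t\ge1$, this forces $T=T_*$.

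If $\mathsf E_\infty[T]>\gamma$, apply this case to the thinned procedure $T'$ of Lemma 1.1(b). Here $p<1$, the coin is independent of $T_*$, and $\mathsf P_\infty(T_*>1)>0$. So $T'$ differs from $T_*$ with positive probability, and (2.5) is strict. ∎

**Lemma 2.3.**

*(a) Every NSR test has a matched cost.*

*(b) Let $\varphi$ be a continuously differentiable cost with $0<\underline a\le\varphi'\le\overline a<\infty$. For every $r\ge0$ and $\gamma>1$, it is matched to some NSR test with head start $r$ and $\mathsf E_\infty[T]=\gamma$.*

*Proof.* See the Appendix. ∎

### 2.1. Completeness of the Proposed Class

*Proof of Theorem 2.1.* Part (ii) follows from Lemmas 2.3(a) and 2.2.

For (i), we may assume $J_{\rm S}(T)<\infty$. Otherwise $J_\varphi(T)=\infty$ for every nonconstant cost, and only the bound $\mathsf E_0[T]$, which exceeds 1, has to be met. The bounded stopping time $N\wedge\inf\{t:L_1\cdots L_t\ge2\}$ has $\mathsf P_\infty$-mean at least $N/2$, and its $\mathsf P_0$-mean is bounded in $N$. After thinning to $\gamma$, its $\mathsf P_0$-mean tends to 1 as $N\to\infty$. For large $N$ it can therefore replace $T$. Note that $J_{\rm S}(T)<\infty$ implies $\mathsf E_0[T]<\infty$.

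Let $\varphi_1(d)=d$, and let $\varphi_2,\varphi_3,\dots$ enumerate the functions $n^{-1}\log(1+e^{n(d-c)})$ with $n\in\mathbb N$ and $c\in\mathbb Q$. Fix $m$. For an NSR test $T'$ define $z(T')\in\mathbb R^{m+1}$ by
$$
z_0(T')=\mathsf E_0[T']-\mathsf E_0[T],\qquad z_j(T')=\gamma\{J_{\varphi_j}(T')-J_{\varphi_j}(T)\},\quad1\le j\le m.
$$
Let $Z$ be the set of these vectors over all NSR tests with $\mathsf E_\infty[T']=\gamma$. It is bounded below in each coordinate, and it is closed by Lemma 2.1(b,c).

For $w\in(0,\infty)^{m+1}$, apply Lemma 2.3(b) with $r=w_0$ and $\varphi=\sum_{j=1}^mw_j\varphi_j$. By Lemma 2.2, $w\cdot z$ has a unique minimizer $z^w$ on $Z$. Comparison with $T$ in the same lemma shows that
$$
h(w):=w\cdot z^w\le0.
$$

If $w^n\to w$, this inequality and the lower bound on $Z$ keep $z^{w^n}$ bounded. Every limit point minimizes $w\cdot z$ on $Z$, so it equals $z^w$. Thus $w\mapsto z^w$ is continuous. Since
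$$
(w'-w)\cdot z^{w'}\le h(w')-h(w)\le(w'-w)\cdot z^w,
$$
the function $h$ is differentiable with gradient $z^w$.

Put $\varepsilon=(m+1)^{-2}$ and maximize $h(w)+\varepsilon\sum_{j=0}^m\log w_j$ over the open simplex $\sum_jw_j=1$. The maximum is attained because $h\le0$. At the maximizer, $z_j^w+\varepsilon/w_j$ has the same value $\nu$ for all $j$. Multiplying by $w_j$ and summing gives $\nu=h(w)+(m+1)\varepsilon\le1/(m+1)$. We have therefore found an NSR test $T_m$ with
$$
\mathsf E_\infty[T_m]=\gamma,\qquad z_j(T_m)\le\frac1{m+1},\quad0\le j\le m.
$$

The case $j=1$ bounds $J_{\rm S}(T_m)$. By Lemma 2.1(b,c), after rescaling to $A=1$ a subsequence converges to an NSR test $T_*$. This test has $\mathsf E_\infty[T_*]=\gamma$, $\mathsf E_0[T_*]\le\mathsf E_0[T]$, and $J_{\varphi_j}(T_*)\le J_{\varphi_j}(T)$ for all $j$.

Every function $(d-c)^+$ is a uniform limit of functions $\varphi_j$. On $[0,\infty)$, every cost is a constant plus an integral of functions $(d-c)^+$ against a positive measure. The last inequality therefore extends to all costs. ∎

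### 2.2. The Min-Max Test

We now solve
$$
\inf_TJ_K(T),\qquad\text{subject to }\mathsf E_\infty[T]\ge\gamma.\tag{2.8}
$$

**Theorem 2.2.** *Let $K\ge1$ and $\gamma>1$. Consider the NSR test $T_*$ with head start $r$, threshold $A$ and increment*
$$
a(x)=\min\{K,\ 1+(r-x)^+\}.
$$
*There exist $r\ge0$ and $A>0$ such that*
$$
\mathsf E_\infty[T_*]=\gamma,\qquad\mathsf E_\infty\Big[\sum_{t<T_*}a(S_t)\{G(S_t)-G(r)\}\Big]=0.\tag{2.9}
$$
*For any such pair, $T_*$ is the almost surely unique procedure solving (2.8), and the min-max delay is $G(r)$.*

*Proof.* Put $c=G(r)$ and $\varphi=\varphi_{K,c}$. There are three ranges of $x\geq0$.

- For $x\ge r$, we have $a(x)=1$ and $G(x)\le c$.
- For $r+1-K\le x\le r$, we have $\psi(x)=r+1$, so $G(x)=c$ by (2.2).
- For $x<r+1-K$, we have $a(x)=K$ and $G(x)\ge c$.

Hence $\varphi$ is matched to $T_*$, and $\varphi(G(x))=a(x)\{G(x)-c\}$. The second equation in (2.9) says $J_\varphi(T_*)=0$, so $J_K(T_*)=c$ by (1.6). If $\mathsf E_\infty[T]\ge\gamma$ and $J_K(T)\le c$, then (1.6) gives $\mathsf E_0[T]\le c$ and $J_\varphi(T)\le0$. Lemma 2.2 then yields $T=T_*$.

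For existence, consider $(A,r)\in[A_0,A_1]\times[0,A_1]$. By (2.3), $\mathsf E_\infty[T_*]<\gamma$ on the side $A=A_0$ if $A_0$ is small. On the side $A=A_1$,
$$
\mathsf E_\infty[T_*]\ge K^{-1}\mathsf E_\infty[(A_1-(A_1+1)L)^+]>\gamma
$$
if $A_1$ is large. Since $G$ is nonincreasing, the second expression in (2.9) is nonpositive for $r=0$ and nonnegative for $r=A_1$. Both expressions are continuous, by Lemma 2.1(b) and the bound $|\varphi_{K,c}-\varphi_{K,c'}|\le K|c-c'|$.

The Poincaré-Miranda theorem states that two continuous functions on a rectangle, each with weakly opposite signs on its own pair of opposite sides, have a common zero. It gives a solution of (2.9). ∎

By (2.9), the supremum in (1.4) for $T_*$ is attained at $a_t=a(S_t)$. The worst mechanism triggers the change most readily when the statistic is low.

### 2.3. Brownian Motion

Now let $d\xi_t=\sqrt2\,\mathbb 1_{\{t\ge\tau\}}dt+dw_t$, with $w$ a Wiener process, and put $u_t=\sqrt2\,\xi_t-t$. Other nonzero drifts reduce to this one by rescaling. A procedure is a possibly randomized stopping time $T\ge0$ of the augmented filtration with $0<\mathsf E_\infty[T]<\infty$. In (1.1), (1.2) and (1.4), sums become integrals and $L_{t+1}\cdots L_s$ becomes $e^{u_s-u_t}$.

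An NSR test is specified by $0\le r<A$ and a nonincreasing *drift* $a:(0,A)\to[0,\infty]$ that is neither identically 0 nor identically $\infty$. If $a$ is bounded, set $a(0)=a(0+)$ and $a=a(A-)$ on $[A,\infty)$, and define
$$
S_t=e^{u_t}\Big\{r+\int_0^te^{-u_s}a(S_s)\,ds\Big\},\qquad T=\inf\{t:S_t\ge A\}.\tag{2.10}
$$
This is an ordinary differential equation for $e^{-u_t}S_t$ whose right side is nonincreasing in the unknown. With the jumps of $a$ filled in, it has a unique solution for every path, and the solution increases with $a$. By the occupation times formula $S$ spends no time at the jumps, so $dS_t=a(S_t)dt+\sqrt2S_td\xi_t$.

If $a$ is unbounded, we define $T$ as the decreasing limit of the tests $T_n$ with drift $a\wedge n$. This includes reflecting barriers, and in particular CUSUM.

Write $F(x)=e^{1/x}E_1(1/x)$, where $E_1(x)=\int_x^\infty z^{-1}e^{-z}dz$.

**Theorem 2.3.** *Theorem 2.1 holds in the Brownian model, with $\gamma\in(0,\mathsf E_\infty[T]]$ in (i) and for every NSR test in (ii).*

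*For $K\ge1$ and $\gamma>0$, the almost surely unique solution of (2.8) is the test (2.10) with $a=K$ on $(0,r)$ and $a=1$ on $[r,A)$. Here $0<r<A$ is any solution of*
$$
\begin{aligned}
\gamma&=A-r-(1-K^{-1})\int_r^Ae^{1/x-1/r}\,dx,\\
\gamma KF(r/K)&=A-r-\int_r^A\frac{F(x)+\Delta e^{1/x-1/r}}{x}\,dx,
\end{aligned}\tag{2.11}
$$
*where $\Delta=KF(r/K)-F(r)$. Such a solution exists, and the min-max delay is*
$$
F(A)-F(r)-\Delta\,(1-e^{1/A-1/r}).\tag{2.12}
$$

*Proof.* See the Appendix. ∎

For $K=1$, (2.11) reduces to $A=r+\gamma$ and the head start equation of Banerjee and Moustakides (2016).

## 3. EXAMPLES

We return to discrete time. The first example concerns the conflict between the two classical measures, which can be substantial. For a Gaussian mean shift of 0.1 standard deviations and $\gamma\approx100$, Moustakides et al. (2009, Table 2) report $(J_{\rm S},J_{\rm L})=(47.6,\,56.45)$ for CUSUM and $(40.14,\,72.32)$ for SR. Lemma 2.2 identifies every best compromise.

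For $0\le\epsilon\le1$, let $T_\epsilon$ be the test with statistic
$$
S_t=\max\{1,\ S_{t-1}+\epsilon\}L_t,\qquad S_0=0,
$$
and threshold chosen so that $\mathsf E_\infty[T_\epsilon]=\gamma$. Put $d_\epsilon=J_{\rm L}(T_\epsilon)=G(0)$. Thus $T_0$ is CUSUM and $T_1$ is SR.

**Corollary 3.1.** *No procedure with $\mathsf E_\infty[T]\ge\gamma$ has $J_{\rm L}(T)<d_0$. Each $d\in[d_0,d_1]$ equals $d_\epsilon$ for some $\epsilon$, and $T_\epsilon$ minimizes $J_{\rm S}(T)$ subject to $\mathsf E_\infty[T]\ge\gamma$ and $J_{\rm L}(T)\le d$.*

*Proof.* By Lemma 2.1(a,b), the required thresholds exist and lie in a compact subset of $(0,\infty)$. Since the test is monotone in its threshold, $T_\epsilon$ is almost surely determined by $\epsilon$. Lemma 2.1(b) then shows that $d_\epsilon$ is continuous.

The cost $\varphi(v)=\epsilon v+(1-\epsilon)(v-d_\epsilon)^+$ is matched to $T_\epsilon$, and $J_\varphi(T)=\epsilon J_{\rm S}(T)$ whenever $J_{\rm L}(T)\le d_\epsilon$. Apply Lemma 2.2 with $r=0$, using its equality case when $\epsilon=0$. ∎

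The first sentence of the corollary recovers the theorem of Moustakides (1986).

As a second example, take $\psi(x)=(1+x^p)^{1/p}$ with $1\le p<\infty$, and $r=0$. Then
$$
S_t=\Big\{\sum_{k=1}^t(L_k\cdots L_t)^p\Big\}^{1/p}.
$$
SR uses the $\ell^1$ norm of these likelihood ratios and CUSUM uses their $\ell^\infty$ norm. Every norm in between also gives an admissible test. By Lemmas 2.2 and 2.3(a), at each false alarm level it is the unique minimizer of some $J_\varphi$.

Finally, take any nonconstant cost, such as $\varphi(d)=e^d$. A bound on $J_\varphi$ bounds $J_{\rm S}$. Theorem 2.1(i) and Lemma 2.1 therefore show that the minimum of $J_\varphi$ subject to $\mathsf E_\infty[T]\ge\gamma$ exists and is attained by an NSR test.

## 4. DISCUSSION

Theorem 2.1 is an analog, for change detection, of the optimum property of the sequential probability ratio test (Wald and Wolfowitz, 1948). To our knowledge, exact optimality within the family (2.1) was previously known only for two forms of increment, and there was no completeness statement.

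The case $a\equiv1$ is due to Shiryaev (1963), Feinberg and Shiryaev (2006), and Pollak and Tartakovsky (2009). Its version with a head start appears in Polunchenko and Tartakovsky (2010) and Moustakides et al. (2011). The CUSUM case is due to Moustakides (1986) and, for Brownian motion, to Beibel (1996) and Shiryaev (1996).

Ritov (1990) reproved the optimality of CUSUM using a change probability proportional to $(1-S_t)^+$. Our weights $a(S_t)$ extend his idea, within the change-time model of Moustakides (2008). The recursion with a general $\psi$ was used by Moustakides et al. (2009) to unify numerical computations. Equation (2.9) extends the equalizer condition of Banerjee and Moustakides (2016).

Two ideas come from other fields. Utility functions act as Lagrange multipliers for stochastic dominance constraints in Dentcheva and Ruszczyński (2003). The root $c$ of $J_{\varphi_{K,c}}(T)=0$ is an expectile of $\mu_T$, and (1.6) reflects the dual representation of expectiles in Bellini et al. (2014).

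The delay profile does not record calendar time. Consequently the measure of Pollak (1985), $\sup_t\mathsf E_t[T-t\mid T>t]$, is outside our comparison, although it lies between $J_1$ and $J_{\rm L}$. Tajer (2026) studies it through the survival process $q_t$ and obtains increments that depend on time, whereas ours depend on the state. For the same reason, we make no claim about the conjecture of Banerjee and Moustakides, which concerns priors with $\lambda>0$. We have also not treated likelihood ratios with atoms, which call for randomization at the threshold.

## 5. APPENDIX

**Proof of Lemma 1.1:** (a) We have $S_s+a_s=rL_1\cdots L_s+\sum_{t\le s}a_tL_{t+1}\cdots L_s$. Multiply by $q_s$, take expectations, sum over $s$, and use (1.1) and Tonelli's theorem.

(b) Thinning leaves $D_t$ unchanged for $t\ge1$ and replaces $D_0$ by $1-p+pD_0$. By convexity, and because $\varphi(1)\le J_\varphi(T)$,
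$$
\gamma J_\varphi(T')\le(1-p)\varphi(1)+p\,\mathsf E_\infty[T]J_\varphi(T)\le\gamma J_\varphi(T).
$$

(c) Suppose $J_{\rm S}(T)<\infty$. Deleting $\theta_t$ changes the numerator and denominator of (1.3) by at most
$$
K\,\mathsf E_\infty\Big[\sum_{t<T}\{1-(1-K\lambda)^t\}D_t\Big],
$$
which tends to zero. The denominators are at least 1 and the ratios in (1.4) are bounded, so the convergence is uniform in $r$ and $\{a_t\}$. If $J_{\rm S}(T)=\infty$, the choice $r=0$, $a_t=1$ shows that both the limit and $J_K(T)$ are infinite.

Finally, $J_K(T)\le c$ means that
$$
r(\mathsf E_0[T]-c)+\mathsf E_\infty\Big[\sum_{t<T}a_t(D_t-c)\Big]\le0
$$
for all $r$ and $\{a_t\}$. Maximizing over each gives (1.6). ∎

**Proof of Lemma 2.1:** Choose $\beta>1$ with $p=\mathsf P_\infty(L\ge\beta)>0$. Then also $\mathsf P_0(L\ge\beta)\ge p$. Choose $m\ge1$ with $a(0)\beta^m\ge A$. Since $\psi(x)\ge\max\{x,a(0)\}$, any $m$ consecutive values $L_t\ge\beta$ cause an alarm. Under both measures and from every starting point,
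$$
\mathsf P(T>jm)\le(1-p^m)^j.\tag{5.1}
$$
This bound depends on the test only through a lower bound on $a(0)/A$. It shows that $G$ and $g$ are bounded. They are nonincreasing because $\psi$ is nondecreasing.

Let $(a_n,r_n,A_n)\to(a,r,A)$. The statistics converge pathwise, and $S_t\ne A$ almost surely for $t\ge1$. Hence $T_n=T$ for all large $n$, almost surely. By (5.1) the means of $T_n$ converge under both measures. In particular $G_n(x_n)\to G(x)$ whenever $x_n\to x$. Uniform boundedness of $G_n$ and (5.1) now give convergence of $J_\varphi(T_n)$, and of $g_n(y_n)$ whenever $y_n\to y>0$. This proves (b) and the continuity in (a).

At each step the test stops with probability at least $\mathsf P_\infty(a(0)L\ge A)$, which gives the upper bound in (2.3). The process $S_t-\sum_{s<t}a(S_s)$ is a $\mathsf P_\infty$-martingale. From a starting point $x<A$, optional stopping and Fatou's lemma give $A\le x+a(0)\mathsf E_\infty[T\mid S_0=x]$. Applying this after the first observation gives the lower bound.

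For (c), put $\eta=a(0)$. Since $\gamma>1$, (2.3) bounds $\eta$ from above. To bound it from below, let $\kappa=\mathsf E_\infty[\sqrt L]<1$ and note that
$$
\mathsf E_\infty\big[\sqrt{S_{t+1}}\mid\mathscr F_t\big]\le\kappa\sqrt{S_t}+\sqrt\eta.
$$
The sum of $\sqrt{S_{t+1}}-\sqrt{S_t}$ over $1\le t<T$ equals $\sqrt{S_T}-\sqrt{S_1}\ge0$. Since $S_t<1$ in this range, we may take expectations term by term and obtain
$$
(1-\kappa)\,\mathsf E_\infty\Big[\sum_{1\le t<T}\sqrt{S_t}\Big]\le(\gamma-1)\sqrt\eta.
$$
Let $B=4/(1-\kappa)^2$. By Markov's inequality, the expected number of times $1\le t<T$ with $S_t\le B\eta$ is at least $(\gamma-1)/2$. Therefore
$$
C\ge J_{\rm S}(T)\ge\frac{\gamma-1}{2\gamma}\,G(B\eta).
$$
Started at $B\eta$, the statistic is at most $\eta R_t$, where $R_t$ is the ordinary SR statistic started at $B$. So $G(B\eta)\ge\mathsf E_0[\inf\{t\geq1:R_t\ge1/\eta\}]$, which tends to infinity as $\eta\to0$. Thus $\eta$ is bounded away from zero.

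By (5.1) there is now a uniform constant $C'$ with $\gamma\le1+C'\,\mathsf P_\infty(rL<1)$, so $r$ is bounded. The Arzelà-Ascoli theorem and (b) give compactness. ∎

**Proof of Lemma 2.3:** (a) Put $\sigma(d)=\sup\{a(x):G(x)<d\}$, with $\sup\emptyset=0$, and $\varphi(d)=\int_0^d\sigma(v)\,dv$. Then $\varphi$ is a cost. Since $a$ and $G$ are both nonincreasing, $\sigma(d)\le a(x)$ for $d\le G(x)$, and $\sigma(d)\ge a(x)$ for $d>G(x)$. This is (2.4).

(b) Let $\mathscr A$ be the compact convex set of increments with values in $[\underline a,\overline a]$. By (2.3), there are $0<A_0<A_1$ such that, for all $a\in\mathscr A$, we have $\mathsf E_\infty[T]<\gamma$ at threshold $A_0$ and $\mathsf E_\infty[T]>\gamma$ at threshold $A_1$.

Given $(a,A)\in\mathscr A\times[A_0,A_1]$, set $\chi(y)=y-\varphi'(g(y))$. This function is continuous, $\chi(\underline a)\le0$, and $\chi(y')-\chi(y)\ge y'-y$ for $y'>y$. Its inverse $\tilde\psi$ is therefore defined on $[0,\infty)$, nondecreasing and 1-Lipschitz. Hence
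$$
\tilde a(x):=\tilde\psi(x)-x=\varphi'\big(g(\tilde\psi(x))\big)
$$
belongs to $\mathscr A$. Let $\tilde A$ be the point of $[A_0,A_1]$ nearest to $A+\gamma-\mathsf E_\infty[T]$.

The map $(a,A)\mapsto(\tilde a,\tilde A)$ is continuous, by Lemma 2.1(b) and the estimate
$$
|\tilde\psi_n(x)-\tilde\psi(x)|\le|\chi_n(\tilde\psi(x))-\chi(\tilde\psi(x))|.
$$
By the Schauder-Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. At a fixed point, the choice of $A_0,A_1$ forces $\mathsf E_\infty[T]=\gamma$, and (2.2) gives $a=\varphi'\circ G$. ∎

**Proof of Theorem 2.3:** Parts (a) and (b) of Lemma 1.1 and the equivalence (1.6) carry over, with two changes. The right side of (1.5) is $\mathsf E_\infty[\int_0^TS_tdt]$. Thinning replaces $T$ by 0 with probability $1-\gamma/\mathsf E_\infty[T]$, which leaves the profile unchanged.

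*Step 1: Performance formulas.* For $0<s<y<A$ let
$$
\rho(s,y)=\exp\Big(-\int_s^y\frac{a(x)}{x^2}\,dx\Big).
$$
For some $\delta>0$ we have $a\ge\delta$ on $(0,\delta]$. Then $\rho\le\rho_\delta$, the kernel of the drift $\delta\mathbb 1_{(0,\delta]}$, and
$$
\int_0^y\frac{\rho_\delta(s,y)}{y^2}\,ds\le\int_0^y\frac{\rho_\delta(s,y)}{s^2}\,ds\le\frac2\delta.\tag{5.2}
$$
We claim that
$$
G(x)=\int_x^A\!\!\int_0^y\frac{\rho(s,y)}{y^2}\,ds\,dy,\qquad
\mathsf E_\infty\Big[\int_0^T\!\varphi(D_t)\,dt\Big]=\int_r^A\!\!\int_0^y\frac{\rho(s,y)}{s^2}\,\varphi(G(s))\,ds\,dy.\tag{5.3}
$$
The choice $\varphi\equiv1$ then gives $\mathsf E_\infty[T]$.

Suppose $a$ is bounded, and for the moment use $G(x)$ and $M(r)$ to denote the two double integrals. They are Lipschitz by (5.2), vanish at $A$, and have locally Lipschitz derivatives on $(0,A]$. Almost everywhere they satisfy
$$
x^2G''+(2x+a)G'=-1,\qquad x^2M''+aM'=-\varphi(G).\tag{5.4}
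$$
These operators are the generators of $S$ under $\mathsf P_0$ and $\mathsf P_\infty$. Since $S_t>0$ for $t>0$, Itô's formula proves (5.3).

For unbounded $a$, we have $T_n\downarrow T$, and the delays of $T_n$ decrease to $D_t$ on $\{T>t\}$. Dominated convergence gives (5.3) again.

*Step 2: Continuity and compactness.* Take tests $(a_n,r_n,1)$ with false alarm period $\gamma$ and $J_{\rm S}\le C$. By Helly's theorem, along a subsequence $r_n\to r$ and $a_n\to a$ pointwise in $[0,\infty]$. Then $\rho_n\to\rho$ almost everywhere. This follows from bounded convergence when $a(s)<\infty$, and from Fatou's lemma when $s$ is interior to $\{a=\infty\}$.

Suppose $a\equiv0$. Then $r=1$, since otherwise (5.3) and Fatou's lemma would give $\gamma=\infty$. For any $\delta\in(0,1)$, the region $s>\delta$ contributes at most $(1-r_n)/\delta\to0$ to the false alarm period. On the remaining region, $G_n(s)\ge G_n(\delta)\to\log(1/\delta)$. For small $\delta$ this contradicts $J_{\rm S}\le C$.

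Hence $a\not\equiv0$, and one $\delta$ serves in (5.2) for all large $n$. By dominated convergence, $G_n\to G$ uniformly and all quantities in (5.3) converge. As $\gamma>0$, we have $r<1$ and $a\not\equiv\infty$. This provides the compactness and continuity used in Section 2.1.

*Step 3: Lemma 2.2 for bounded drifts.* Extend $G$ by zero beyond $A$, and let $\varphi$ be matched to $T_*$. The Lipschitz function $\varphi\circ G$ has derivative $aG'$ almost everywhere. By (5.4), there is a constant $\ell$ with
$$
\varphi(G(x))+x^2G'(x)+x=\ell,\qquad0<x<A.\tag{5.5}
$$
Put $V(x)=-\int_x^\infty G(s)\,ds$ and $f(x)=x+\varphi(G(x))-a(x)G(x)-\ell$. By (5.5), $f=-(aV'+x^2V'')$ on $(0,A)$. For $x\ge A$,
$$
f(x)=x-A-A^2G'(A-)\ge x-A.
$$
Use (2.6), the integral form of (1.5), Itô's formula for $V(S_t)$, and $V\le0$. For every procedure $T$,
$$
r\mathsf E_0[T]+\mathsf E_\infty[T]\{J_\varphi(T)-\ell\}\ge\mathsf E_\infty\Big[\int_0^Tf(S_t)\,dt\Big]\ge V(r)+\mathsf E_\infty\Big[\int_0^T(S_t-A)^+dt\Big].\tag{5.6}
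$$
For $T=T_*$, all three expressions equal $V(r)$. Since $S$ exceeds $A$ at times arbitrarily soon after $T_*$, the last expectation vanishes only if $T\le T_*$. With equal false alarm periods this means $T=T_*$. Thinning handles larger false alarm periods as before.

*Step 4: Lemma 2.3 and completeness.* The proof of Lemma 2.3(a) is unchanged for bounded drifts. For (b), let $A_0=r+\gamma\underline a/2$ and $A_1=r+2\gamma\overline a$. Let $\mathscr A$ consist of the nonincreasing functions on $(0,A_1)$ with values in $[\underline a,\overline a]$. This set is convex, and compact in $L^1$.

Since $\int_0^y\rho(s,y)a(s)s^{-2}ds=1$, (5.3) gives
$$
(A-r)/\overline a\le\mathsf E_\infty[T]\le(A-r)/\underline a.
$$
The map $(a,A)\mapsto(\varphi'\circ G,\tilde A)$, with $\tilde A$ as before, is continuous by (5.3). A fixed point is the required test.

The proof of Theorem 2.1(i) now applies. The thinned auxiliary test has $\mathsf P_0$-mean tending to $0<\mathsf E_0[T]$. If $J_{\rm S}(T)<\infty$ but $\mathsf E_0[T]=\infty$, omit the coordinate $j=0$ and use $r=0$. Theorem 2.1(ii) also follows for bounded drifts.

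*Step 5: Admissibility for unbounded drifts.* Let $T$ dominate $T_*=\lim T_n$, and assume first that both have false alarm period $\gamma$. Let $\varphi_n$ be matched to $T_n$, shifted so that $\ell=0$. By (5.5), $\varphi_n(G_n(x))\ge-A$. On $\{T_*>t\}$, the delay of $T_*$ is at most $G_n(S^n_t)$. Hence
$$
\begin{aligned}
r\mathsf E_0[T]+\gamma J_{\varphi_n}(T)&\le r\mathsf E_0[T_n]+\mathsf E_\infty\Big[\int_0^{T_*}\varphi_n(G_n(S_t^n))\,dt\Big]\\
&\le V_n(r)+A\,\mathsf E_\infty[T_n-T_*].
\end{aligned}
$$
By (5.6), $\mathsf E_\infty[\int_0^T(S^n_t-A)^+dt]\to0$. This expectation is nondecreasing in $n$, so it is zero for every $n$. Thus $T\le T_n$ for all $n$. It follows that $T\le T_*$, and equality of the means gives $T=T_*$.

If $\mathsf E_\infty[T]>\gamma$, the same argument would make a strictly thinned version of $T$ equal to $T_*$. This is impossible because the coin is independent of $T_*$.

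*Step 6: The min-max test.* For the stated drift, $\varphi=\varphi_{K,G(r)}$ is matched. As in Theorem 2.2, it suffices to arrange $\mathsf E_\infty[T_*]=\gamma$ and $J_\varphi(T_*)=0$. We use the identity $\int_0^xe^{K/x-K/s}ds=x-KF(x/K)$. For $x\ge r$,
$$
\int_0^x\frac{\rho(s,x)}{s^2}\,ds=1-(1-K^{-1})e^{1/x-1/r},\qquad-x^2G'(x)=x-F(x)-\Delta e^{1/x-1/r}.
$$
The first formula gives the first equation in (2.11). The second gives (2.12) as the value of $G(r)$, because $x^2F'(x)=x-F(x)$.

Evaluating (5.5) at $x=r$ gives $\ell=KF(r/K)$. Equality in (5.6) and integration by parts give
$$
\gamma J_\varphi(T_*)=\gamma\ell+V(r)-rG(r)=\gamma KF(r/K)-\int_r^Ax|G'(x)|\,dx.\tag{5.7}
$$
So $J_\varphi(T_*)=0$ is the second equation in (2.11).

The first equation determines a continuous function $A=A(r)$ with $\gamma\le A-r\le K\gamma$. Also, by (5.3),
$$
0<1-\frac{KF(x/K)}x\le x|G'(x)|\le1.
$$
Since $F(0+)=0$ and $F(\infty)=\infty$, the expression (5.7) is negative for small $r$ and positive for large $r$. It therefore has a zero. ∎

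## REFERENCES

Banerjee, T. and Moustakides, G. V. (2016). Minimax optimality of Shiryaev-Roberts procedure for quickest drift change detection of a Brownian motion. arXiv:1610.02680.

Beibel, M. (1996). A note on Ritov's Bayes approach to the minimax property of the CUSUM procedure. *Annals of Statistics* 24, 1804–1812.

Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance: Mathematics and Economics* 54, 41–48.

Dentcheva, D. and Ruszczyński, A. (2003). Optimization with stochastic dominance constraints. *SIAM Journal on Optimization* 14, 548–566.

Feinberg, E. A. and Shiryaev, A. N. (2006). Quickest detection of drift change for Brownian motion in generalized Bayesian and minimax settings. *Statistics & Decisions* 24, 445–470.

Lorden, G. (1971). Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics* 42, 1897–1908.

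Moustakides, G. V. (1986). Optimal stopping times for detecting changes in distributions. *Annals of Statistics* 14, 1379–1387.

Moustakides, G. V. (2008). Sequential change detection revisited. *Annals of Statistics* 36, 787–807.

Moustakides, G. V., Polunchenko, A. S. and Tartakovsky, A. G. (2009). Numerical comparison of CUSUM and Shiryaev-Roberts procedures for detecting changes in distributions. *Communications in Statistics – Theory and Methods* 38, 3225–3239.

Moustakides, G. V., Polunchenko, A. S. and Tartakovsky, A. G. (2011). A numerical approach to performance analysis of quickest change-point detection procedures. *Statistica Sinica* 21, 571–596.

Pollak, M. (1985). Optimal detection of a change in distribution. *Annals of Statistics* 13, 206–227.

Pollak, M. and Tartakovsky, A. G. (2009). Optimality properties of the Shiryaev-Roberts procedure. *Statistica Sinica* 19, 1729–1739.

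Polunchenko, A. S. and Tartakovsky, A. G. (2010). On optimality of the Shiryaev-Roberts procedure for detecting a change in distribution. *Annals of Statistics* 38, 3445–3457.

Ritov, Y. (1990). Decision theoretic optimality of the CUSUM procedure. *Annals of Statistics* 18, 1464–1469.

Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory of Probability and Its Applications* 8, 22–46.

Shiryaev, A. N. (1996). Minimax optimality of the method of cumulative sums (CUSUM) in the case of continuous time. *Russian Mathematical Surveys* 51, 750–751.

Tajer, A. (2026). Pollak's minimax quickest change detection: Non-asymptotic optimality. arXiv:2608.29491.

Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics* 19, 326–339.
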